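# On the computational cost of the minimax risk of sparse linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under isotropic Gaussian design, the minimax risk of $k$-sparse linear regression is asymptotically $2\sigma^2/\rho$, where $\rho=n/(k\log(p/k))\to\infty$ and $k/p\to0$. Guo, Ghosh, Weng and Maleki attain this value by replacing the Lasso with exhaustive search on a rare set of designs. We study how far one can go without the search, for $p>n$ and signals with $\|\beta\|_2\le B\sigma$. First, the Lasso attains $2\sigma^2/\rho$ when $\log B\le(\frac14-\delta)n\log\rho$. When $\log B\ge(\frac14+\delta)n\log\rho$, the maximal risk diverges for every estimator uniquely determined by a data-independent convex penalty, whatever the loss and the tuning rule. Second, for $k=p^\alpha$ and $n=p^\eta$ with $\alpha<\eta<2\alpha\le1$, no polynomial-time estimator improves the constant $\frac14$, assuming the conjectured $k^2$ sample barrier for the noiseless planted sparse vector problem. Third, for $n\ge Ck^2\log p$, an estimator computed by polynomially many convex programs attains $2\sigma^2/\rho$ up to $\log B=cn^2/k$. The first and third results are unconditional.

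## 1. Sparse linear regression and the cost of minimaxity

We observe $(X,y)$ with
$$y=X\beta+z,\tag{1}$$
where $X\in\mathbb R^{n\times p}$ has i.i.d. $\mathcal N(0,1)$ entries and $z\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$. The signal lies in $\Theta_k=\{\beta:\|\beta\|_0\le k\}$, and $k,\sigma$ are known. Asymptotic statements refer to the regime
$$k/p\to0,\qquad \rho:=\frac{n}{k\log(p/k)}\to\infty,\qquad p>n.\tag{2}$$

Guo, Ghosh, Weng and Maleki [1] showed that, under the first two conditions,
$$\inf_{\hat\beta}\sup_{\beta\in\Theta_k}\mathbb E\|\hat\beta-\beta\|_2^2=(1+o(1))R^*,\qquad R^*:=\frac{2\sigma^2k\log(p/k)}{n}=\frac{2\sigma^2}{\rho}.$$
The expectation is over both $X$ and $z$. Their estimator is the Lasso when $X$ is well conditioned, and best subset selection otherwise.

The second branch is almost never used, so one might expect a better analysis to remove it. To find out how much of the theorem survives without exhaustive search, we consider, for $B\ge1$,
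$$R(\hat\beta;B):=\sup\big\{\mathbb E\|\hat\beta-\beta\|_2^2:\ \beta\in\Theta_k,\ \|\beta\|_2\le B\sigma\big\}.$$
We say that $\hat\beta$ *attains $R^*$ at level $B$* if $R(\hat\beta;B)\le(1+o(1))R^*$. The estimator of [1] does so at all levels simultaneously. We ask for the largest level at which a tractable estimator can do so.

## 2. Existing results on tractable estimators

Three lines of work bear on this question.

### 2.1 Sharp upper bounds

Bounds with the sharp constant that hold with probability tending to one are known for SLOPE [2] and the Lasso [3]. The dependence of the minimax risk on signal strength is studied in [4]. We will use the bound in expectation from [1]. It involves the restricted eigenvalue of [5],
$$\theta(k,c_0)=\min\Big\{\frac{\|Xu\|_2}{\sqrt n}:\ \|u\|_2=1,\ \|u\|_1\le(1+c_0)\sqrt k\Big\},$$
and the Lasso
$$\hat\beta^L\in\arg\min_b\frac1{2n}\|y-Xb\|_2^2+\lambda\|b\|_1,\qquad\lambda=(1+\varepsilon)\sigma\sqrt{\frac{2\log(p/k)}n}.$$

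**Theorem 1** (Section 4 of [1]). *Assume (2) and fix $\varepsilon\in(0,1)$. There are $\delta_0,c_0,c_\varepsilon,a_\varepsilon>0$ depending only on $\varepsilon$, with $a_\varepsilon\to1$ as $\varepsilon\to0$, such that the event*
$$\mathcal A=\Big\{\max_j\|X_j\|_2\le(1+\delta_0)\sqrt n,\ \theta(k,c_0)\ge1-\delta_0\Big\}$$
*satisfies $\mathbb P(\mathcal A^c)\le2e^{-c_\varepsilon n}$ for large $n$, and*
$$\sup_{\beta\in\Theta_k}\mathbb E\big(\|\hat\beta^L-\beta\|_2^2\mathbf 1_{\mathcal A}\big)\le(a_\varepsilon+o(1))R^*.$$

The probability bound is Lemma 1 of [1], applied at the largest sparsity its hypothesis allows, together with the monotonicity of $\theta$ in $k$. Theorem 1 does not control the Lasso on $\mathcal A^c$.

### 2.2 Failure of convex programs

If basis pursuit fails for a design, then the Lasso error for that design is unbounded over sparse signals; see Bellec [3, 6] and Celentano, Montanari and Wei [7]. That the Lasso itself has infinite maximal risk when $p>n$ can be extracted from these arguments.

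When $k,n,p$ are proportional, Stojnic [8] studies large deviations for the failure of basis pursuit, and Celentano and Montanari [9] give lower bounds on the typical error of convex penalties. Our question requires the probability of atypical behaviour in regime (2), uniformly over all convex penalties.

### 2.3 Computational lower bounds

Conditional lower bounds are known for adversarial fixed designs [10] and for ill-conditioned Gaussian designs [11, 12, 13]. The isotropic design with $\rho\to\infty$ is usually regarded as the easy case.

Kelner, Koehler, Meka and Rohatgi [12] and Buhai, Ding and Tiegel [13] reduce from sparse PCA with a negative spike. We use the noiseless form of that problem.

**Definition 1** (Planted sparse vector). An algorithm receives $N$ independent samples from $\mathcal N(0,I_{p+1}-vv^T)$, where $v$ is an unknown unit vector with $\|v\|_0\le k+1$. It *solves the problem* if, for every such $v$, with probability at least $3/4$ it returns a unit vector $\hat v$ with $1-\langle v,\hat v\rangle^2\le1/p$.

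For $N\le p$, the kernel of the sample matrix is a uniformly random subspace of codimension $N$ containing $v$. So this is the problem of finding a sparse vector planted in a random subspace [14, 16].

We use the real-number model, in which arithmetic, comparisons, square roots and standard normal draws have unit cost.

**Conjecture 1.** *Fix rationals $\alpha\in(0,1)$ and $0<\mu<\min(2\alpha,1)$, and let $k=\lfloor p^\alpha\rfloor$. No polynomial-time algorithm solves the planted sparse vector problem from $\lfloor p^\mu\rfloor$ samples for all large $p$.*

This is the familiar $k^2$ barrier. Low-degree evidence for this problem and its noisy versions appears in [12, 13, 15, 16]. Lattice methods solve certain noiseless instances with discrete $v$ [17]. They are not known to apply to general real $v$, which Definition 1 requires.

## 3. Main contribution

We begin with convex regularization.

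**Definition 2.** An estimator $\hat\beta$ is *convex-regularized* if there is a non-random, lower semicontinuous convex function $f:\mathbb R^p\to(-\infty,\infty]$ such that, almost surely under every $\beta\in\Theta_k$,
$$f(b)>f(\hat\beta)\quad\text{for all }b\ne\hat\beta\text{ with }Xb=X\hat\beta.$$

The penalty $f$ may depend on $n,p,k,\sigma,B$, and it need not be separable or symmetric. The definition covers every unique minimizer of $\ell(Xb;X,y)+\lambda(X,y)f(b)$, for any loss $\ell$ and any data-driven $\lambda>0$. Examples are the Lasso, the square-root Lasso, SLOPE, the elastic net and the Dantzig selector, whenever their solutions are unique.

**Theorem 2.** *Assume (2). The following bounds hold for all $B\ge1$, with $o(1)$ terms that do not depend on $B$ or $f$.*

*(i) For fixed $\varepsilon\in(0,1)$,*
$$R(\hat\beta^L;B)\le(a_\varepsilon+o(1))R^*+\sigma^2B^2\rho^{-(1/2-o(1))n}.$$

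*(ii) Every convex-regularized estimator satisfies*
$$R(\hat\beta;B)\ge\sigma^2B^2\rho^{-(1/2+o(1))n}.$$

Fix $\delta>0$. If $\log B\le(\frac14-\delta)n\log\rho$, the Lasso with $\varepsilon\to0$ slowly attains $R^*$. If $\log B\ge(\frac14+\delta)n\log\rho$, every convex-regularized estimator eventually has maximal risk at least $\sigma^2\rho^{\delta n}$. Over all of $\Theta_k$, its maximal risk is infinite.

The next result is a reduction that applies to arbitrary, possibly randomized, estimators.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose that $1\le k<p$, $C\log p\le n<p$ and $n\le m\le nk$. If an estimator satisfies*
$$R(\hat\beta;B)\le\sigma^2B^2\Big(\frac{m}{40nk}\Big)^{n/2}\tag{3}$$
*for some given $B\ge1$, then the planted sparse vector problem can be solved from $2m$ samples, using at most $(p+1)m$ calls to $\hat\beta$ and $\mathrm{poly}(p)$ further operations.*

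Call an estimator *polynomial-time* if, given $(X,y,k,\sigma,B)$, it stops within $\mathrm{poly}(p,\log B)$ steps on every input.

**Corollary 1.** *Assume Conjecture 1. Let $k=\lfloor p^\alpha\rfloor$ and $n=\lfloor p^\eta\rfloor$, with rationals $0<\alpha<\eta<\min(2\alpha,1)$, and put $\kappa=\eta+\alpha-\min(2\alpha,1)$. Let $B=B(p)$ be computable in time $\mathrm{poly}(p)$, with $0\le\log B\le\mathrm{poly}(p)$. For every $\delta>0$, every polynomial-time estimator satisfies*
$$R(\hat\beta;B)\ge\sigma^2B^2p^{-(\kappa+\delta)n/2}\quad\text{for infinitely many }p.$$

If $\alpha\le1/2$, then $\rho=p^{\kappa+o(1)}$, so this bound matches Theorem 2(i). Under the conjecture, $\frac14n\log\rho$ is then the sharp threshold for $\log B$ among all polynomial-time estimators. If $\alpha>1/2$, the two bounds determine the order $n\log n$ of the threshold but not its constant.

Some restriction like $n\ll k^2$ is necessary, because above $k^2$ the Lasso can be beaten by a wide margin.

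**Theorem 4.** *There are absolute constants $C_1,c>0$ with the following property. Assume (2) and $n\ge C_1k^2\log p$, and fix $\varepsilon\in(0,1)$. The estimator $\tilde\beta$ of Section 4.3 does not use $B$, is computed by at most $np$ second-order cone programs of polynomial size, and satisfies, uniformly in $B\ge1$,*
$$R(\tilde\beta;B)\le(a_\varepsilon+o(1))R^*+\sigma^2B^2e^{-cn^2/k}.$$

Thus, as $n$ passes $k^2$, the attainable value of $\log B$ jumps from order $n\log n$ (under Conjecture 1) to at least order $n^{3/2}$.

Three ideas drive the proofs.

- A convex penalty fails when $\|X\beta\|_2/\|\beta\|_2$ is about $\sqrt k$ instead of $\sqrt n$. Up to logarithmic factors in the base, this has probability $(k/n)^{n/2}$. No other way of defeating the Lasso has a smaller exponent.
- A planted instance with about $k^2$ samples can be compressed to a regression instance in this same rare event. Regressing one coordinate on the others is an idea used in [12, 13, 18]. What we add is a compression that leaves the isotropic model unchanged except for the law of one scalar.
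- When $n\gg k^2$, troublesome columns can be found and left unpenalized. Our test follows the verifiable conditions of Juditsky and Nemirovski [19], and the iteration is close to the rescaling and peeling procedures of [12, 20]. What we add is the bound $e^{-cn^2/k}$ on the probability that the iteration fails.

## 4. Roadmap of the proofs

By scaling, we take $\sigma=1$. We write $X_j$ for the $j$th column of $X$ and $X_T$ for the submatrix with columns in $T$. We also set $S=\operatorname{supp}(\beta)$, $L=\log(p/k)$ and $Z=\|z\|_2^2/n$. The letters $c,C$ denote positive absolute constants whose values may change.

Under (2), eventually $\rho\le n$ and $n^{-1/2}\le\lambda\le k^{-1/2}$. Also $\log p\le L+k=o(n)$.

### 4.1 Proof of Theorem 2

Let
$$V=\{v\in\{0,\pm1\}^p:\|v\|_0=k\},\qquad K=\operatorname{conv}V=\{b:\|b\|_\infty\le1,\ \|b\|_1\le k\}.$$
For $v\in V$, let $\mathcal H_v$ be the event that $Xv=Xh$ for some $h\in\frac14K$. By symmetry, its probability does not depend on $v$.

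**Proposition 1.** *Under (2),*
$$\rho^{-(1/2+o(1))n}\le\mathbb P(\mathcal H_v)\le\mathbb P\big(\theta(k,3)=0\big)\le\mathbb P\big(\theta(k,3)\le\rho^{-1/2}\big)\le\rho^{-(1/2-o(1))n}.$$

The proof is in Appendix B.1. In particular, the expectation $\mathbb E\,\theta(k,7)^{-4}$, whose finiteness is discussed in [1, Section 2.2], is infinite in this regime.

**Upper bound.** Let $u=\hat\beta^L-\beta$. Compare the Lasso objective at $\hat\beta^L$ and at $\beta$. Using $\|z-Xu\|_2^2\ge\frac12\|Xu\|_2^2-\|z\|_2^2$, we get
$$\frac1{4n}\|Xu\|_2^2+\lambda\|u\|_1\le Z+2\lambda\|u_S\|_1.\tag{4}$$

Suppose that $\theta(k,3)>\rho^{-1/2}$. If $\|u\|_1>4\sqrt k\|u\|_2$, then $2\|u_S\|_1\le\frac12\|u\|_1$, and (4) gives $\|u\|_2\le2Z/\lambda\le2\sqrt nZ$. Otherwise $\|Xu\|_2^2\ge(n/\rho)\|u\|_2^2\ge\|u\|_2^2$, and (4) gives $\|u\|_2^2\le4nZ+8n\|u\|_2$. In both cases $\|u\|_2\le10n(1+Z)$.

For every design we also have $\|\hat\beta^L\|_1\le\|\beta\|_1+Z/(2\lambda)$, and hence $\|u\|_2\le2\sqrt kB+\sqrt nZ$. Since $Z$ is independent of $X$ and $\mathbb EZ^2\le3$,
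$$\mathbb E\|u\|_2^2\le\mathbb E(\|u\|_2^2\mathbf 1_{\mathcal A})+Cn^2\,\mathbb P(\mathcal A^c)+CnB^2\,\mathbb P\big(\theta(k,3)\le\rho^{-1/2}\big).$$
Theorem 1, Proposition 1 and $R^*\ge2/n$ now give (i).

**Lower bound.** Put $a=B/\sqrt k$ and $F(b)=f(ab)$. Let $D$ be the closed Euclidean ball of radius $1/(4\sqrt p)$ about the origin, so that $D\subseteq\frac14K$. For each $v\in V$, let $b_v$ minimize $F$ over $v+D$. Choose $v^*\in V$ to maximize $F(b_v)$.

We have $K\subseteq\operatorname{conv}\{b_v:v\in V\}+\frac14K$. Comparing support functions gives $\frac34K\subseteq\operatorname{conv}\{b_v:v\in V\}$. By convexity,
$$F(b)\le F(b_{v^*})\le F(b')\qquad\text{for all }b\in\tfrac34K,\ b'\in v^*+D.\tag{5}$$

Take $\beta=av^*$, which is non-random, $k$-sparse and of norm $B$. Suppose that $\mathcal H_{v^*}$ holds with witness $h$, and that $b':=\hat\beta/a$ lies in $v^*+D$. Then $b:=h+(b'-v^*)$ lies in $\frac12K$. It satisfies $Xb=Xb'$, and $b\ne b'$ because $h\ne v^*$. Now (5) contradicts Definition 2.

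Hence $\|\hat\beta-\beta\|_2\ge a/(4\sqrt p)$ almost surely on $\mathcal H_{v^*}$, and
$$R(\hat\beta;B)\ge\frac{B^2}{16kp}\,\mathbb P(\mathcal H_{v^*}).$$
Since $\log(kp)=o(n)$, Proposition 1 gives (ii). ∎

### 4.2 Proofs of Theorem 3 and Corollary 1

Arrange the $2m$ samples as the rows of two independent matrices $U,U'\in\mathbb R^{m\times(p+1)}$. If column $j$ of $U$ vanishes, return $e_j$. This handles $v=\pm e_j$, and it has probability zero for any other $v$. From now on assume that $v$ is not of this form.

Put $a=B/\sqrt k$. For every $j\in\{1,\dots,p+1\}$ and every $r\in\{n,\dots,m\}$, do the following.

1. Keep the first $r$ rows of $U$. Let $\xi\in\mathbb R^r$ be their $j$th column, and let $M\in\mathbb R^{r\times p}$ consist of the other columns.
2. From $\xi$ alone, form $Q_0\in\mathbb R^{n\times r}$ with orthonormal rows and first row $\xi^T/\|\xi\|_2$. Set $Q=OQ_0$, where $O$ is an independent Haar orthogonal $n\times n$ matrix.
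3. Run $\hat\beta$ on $X=QM$ and $y=aQ\xi+z$, with fresh $z\sim\mathcal N(0,I_n)$.
4. Form the vector with $j$th coordinate $1$ and other coordinates $-\hat\beta/a$. Normalize it and record it as a candidate.

Return the candidate $\hat v$ that minimizes $\|U'\hat v\|_2$.

For the analysis, fix $j$ maximizing $|v_j|$, so that $v_j^2\ge1/(k+1)$. Fix $r=\min(m,\lfloor n/v_j^2\rfloor)$, which lies in $\{n,\dots,m\}$.

Let $\gamma=-v_{-j}/v_j$, where $v_{-j}$ omits coordinate $j$. Then $\gamma$ is $k$-sparse and $\|\gamma\|_2^2=v_j^{-2}-1\le k$. Since $Uv=0$, we have $\xi=M\gamma$. Therefore step 3 produces
$$y=X\beta+z,\qquad\beta=a\gamma\in\Theta_k,\qquad\|\beta\|_2\le B.$$

The simulated $X$ is not a standard Gaussian matrix. The next proposition, proved in Appendix B.2, bounds the discrepancy.

**Proposition 2.** *For this pair $(j,r)$, there is a set $\mathcal E$ of designs that contains the simulated $X$ with probability at least $1-2e^{-n/12}$. On $\mathcal E$, the density of the simulated $X$ with respect to the standard Gaussian law is at most $2nk(30nk/m)^{n/2}$.*

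Proposition 2 and (3) give
$$\mathbb E\big(\|\hat\beta/a-\gamma\|_2^2\mathbf 1_{\mathcal E}\big)\le2nk^2(3/4)^{n/2}\le\frac1{40p},$$
where we used $n\ge C\log p$. So $\|\hat\beta/a-\gamma\|_2^2\le1/(4p)$ with probability at least $0.9-2e^{-n/12}$.

Write $\Delta(\hat v)=1-\langle v,\hat v\rangle^2$. Before normalization, the vector in step 4 has norm at least one and is at distance $\|\hat\beta/a-\gamma\|_2$ from $v/v_j$. Hence, with the probability just stated, some candidate has $\Delta\le1/(4p)$.

Conditionally on the candidates, $\|U'\hat v\|_2^2\sim\Delta(\hat v)\chi^2_m$ for each of them. By Lemma 1(ii) in Appendix A, all these quantities are within a factor two of $m\Delta(\hat v)$, except with probability $2(p+1)me^{-m/12}$. The selected candidate then has $\Delta\le1/p$. For $C$ large, the total failure probability is below $1/4$. This proves Theorem 3.

For Corollary 1, choose a rational $\mu\in(\eta,\min(2\alpha,1))$ within $\delta/2$ of $\min(2\alpha,1)$. Set $m=\lfloor p^\mu/2\rfloor$. For large $p$ we have $n\le m\le nk$ and $40nk/m\le p^{\kappa+\delta}$. If the asserted bound failed for all large $p$, then (3) would hold for all large $p$. Theorem 3 would then contradict Conjecture 1. ∎

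### 4.3 Proof of Theorem 4

Given $J\subseteq\{1,\dots,p\}$, call $j\notin J$ *redundant for $J$* if some $b\in\mathbb R^p$ satisfies
$$b_j=0,\qquad\|b_{J^c}\|_1\le4k,\qquad\|X_j-Xb\|_2\le\sqrt n/8.\tag{6}$$
This is a second-order cone feasibility problem.

Start from $J=J_0:=\{j:\|X_j\|_2>2\sqrt n\}$. As long as $|J|\le n/4$ and a redundant index exists, add the smallest such index to $J$. With the final set $J$ and $\omega=32k/\sqrt n$, define
$$\tilde\beta=\begin{cases}\hat\beta^L,&J=\emptyset,\\ \text{a minimizer of }\ \|b_{J^c}\|_1+\omega\|y-Xb\|_2,&0<|J|\le n/4,\\0,&|J|>n/4.\end{cases}$$
This requires at most $p(n/4+1)+1\le np$ programs. The set $J$ depends only on $X$.

Let $s_*=\min_{|T|=\lfloor n/4\rfloor}\sigma_{\min}(X_T)$. The following proposition is proved in Appendix B.3.

**Proposition 3.** *If $C_1k^2\log p\le n<p$ and $C_1$ is large enough, then*
$$\mathbb P(J\ne\emptyset)\le2pe^{-n/25},\qquad\mathbb P(|J|>n/4)\le e^{-cn^2/k},\qquad\mathbb E\,s_*^{-4}\le Cp^4.$$

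Suppose that $|J|\le n/4$, so that no index is redundant for $J$. Let $u\in\mathbb R^p$ and $j\notin J$. If $|u_j|>\|u_{J^c}\|_1/(4k)$, then $b=e_j-u/u_j$ satisfies the first two conditions in (6). It must violate the third, so $|u_j|\le8\|Xu\|_2/\sqrt n$. Summing over $j\in S\setminus J$ gives
$$2\|u_{S\setminus J}\|_1\le\tfrac12\|u_{J^c}\|_1+\tfrac\omega2\|Xu\|_2.\tag{7}$$
Now take $u=\tilde\beta-\beta$. For $C_1$ large we have $\lambda k\le1$ and $\omega\le1$.

If $J=\emptyset$, put $x=\|Xu\|_2/\sqrt n$. Then (4) and (7) give
$$\tfrac\lambda2\|u\|_1\le Z+16x-x^2/4\le Z+256.$$
Hence $\|u\|_2\le2\sqrt n(Z+256)$.

If $0<|J|\le n/4$, comparing the objective at $\tilde\beta$ and at $\beta$ gives
$$\|u_{J^c}\|_1+\omega\|Xu\|_2\le2\|u_{S\setminus J}\|_1+2\omega\|z\|_2.$$
By (7), the left side is at most $4\omega\|z\|_2$. Columns outside $J$ have norm at most $2\sqrt n$, so
$$\|X_Ju_J\|_2\le\|Xu\|_2+2\sqrt n\|u_{J^c}\|_1\le12\sqrt n\|z\|_2.$$
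Hence $\|u\|_2\le(4+12\sqrt n/s_*)\|z\|_2$.

If $|J|>n/4$, then $\|u\|_2\le B$.

Combining the three cases and using the Cauchy–Schwarz inequality,
$$\begin{aligned}\mathbb E\|u\|_2^2\le{}&\mathbb E\big(\|\hat\beta^L-\beta\|_2^2\mathbf 1_{\mathcal A}\big)+Cn\,\mathbb P(\mathcal A^c)\\&+Cn^2\big(1+\mathbb Es_*^{-4}\big)^{1/2}\,\mathbb P(J\ne\emptyset)^{1/2}+B^2\,\mathbb P(|J|>n/4).\end{aligned}$$
For $C_1$ large, Theorem 1 and Proposition 3 make the two middle terms $o(1/n)=o(R^*)$. The first and last terms give the stated bound. ∎

## 5. Conclusion

In regime (2), convex regularization with a fixed penalty reaches the minimax value of [1] up to $\log B\sim\frac14n\log\rho$ and no further. Under Conjecture 1, the same threshold binds every polynomial-time estimator when $\alpha<\eta<2\alpha\le1$. For $n\ge C_1k^2\log p$, adapting the penalty to the design goes much further.

These thresholds involve exponentially large signals and exponentially rare designs. They are invisible to guarantees that hold with probability tending to one, and they measure what is added by asking for a bound in expectation.

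Corollary 1 requires a time bound on every input, so it does not cover estimators that are only fast on average. We have not determined the sharp constant when $k\gg\sqrt p$. We also do not know whether $n^2/k$ is the right order when $n\gg k^2$.

# Proofs of technical results

## A. Preliminaries

**Lemma 1** (Standard estimates).

*(i) $\mathbb P(\chi^2_d\le x^2d)\le(\sqrt e\,x)^d$ for $x>0$, and $\mathbb P(\chi_d^2\le x^2d)\ge(x/3)^d$ for $0<x\le1$.*

*(ii) Each of $\mathbb P(\chi^2_d\le d/2)$ and $\mathbb P(\chi_d^2\ge2d)$ is at most $e^{-d/12}$. Also $\mathbb P(\chi^2_d>4d)\le e^{-d/2}$.*

*(iii) A standard Gaussian $n\times s$ matrix has operator norm above $\sqrt n+\sqrt s+t$ with probability at most $2e^{-t^2/2}$.*

*(iv) For $0<\tau\le1$, the unit sphere of $\mathbb R^s$ has a $\tau$-net of size at most $(3/\tau)^s$.*

The upper bounds in (i) and (ii) are Chernoff bounds. The lower bound in (i) follows by confining each coordinate to $[-x,x]$. For (iii) and (iv), see [21].

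**Lemma 2** (Theorem 8.3.23 in [21], for half-spaces). *Let $P_N$ be the empirical measure of $N$ independent samples from a law $P$ on $\mathbb R^n$. Then $\mathbb E\sup_H|P_N(H)-P(H)|\le C\sqrt{n/N}$, where $H$ ranges over half-spaces.*

For a finite set $G\subset\mathbb R^n$, write $\operatorname{ac}(G)=\operatorname{conv}(G\cup(-G)\cup\{0\})$.

**Lemma 3.** *Suppose that $n\ge C_1k^2\log p$, with $C_1$ large. Let $W\subseteq\mathbb R^n$ be a fixed subspace of dimension at most $n/2$. Let $G$ be a fixed set of at most $p$ vectors of norm at most $2\sqrt n$. For $g\sim\mathcal N(0,I_n)$,*
$$\mathbb P\big(\operatorname{dist}(g,\,W+4k\operatorname{ac}(G))\le\sqrt n/4\big)\le e^{-n/25}.$$

*Proof.* We use Maurey's empirical method. Each point of $4k\operatorname{ac}(G)$ is the mean of a random vector with values in $4k(G\cup(-G)\cup\{0\})$. The average of $q=1024k^2$ independent copies has root mean square error at most $8k\sqrt{n/q}=\sqrt n/4$. So $4k\operatorname{ac}(G)$ has a $\sqrt n/4$-net of size at most $(2p+1)^q$.

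On the event in question, $\operatorname{dist}(g-x,W)\le\sqrt n/2$ for some net point $x$. Let $d=n-\dim W\ge n/2$. By Anderson's inequality and Lemma 1(ii), for each fixed $x$ this has probability at most $\mathbb P(\chi_d^2\le n/4)\le e^{-n/24}$. A union bound finishes the proof. ∎

## B. Proofs of Propositions 1–3

### B.1 Proof of Proposition 1

On $\mathcal H_v$, the vector $u=v-h$ lies in $\ker X$. It satisfies $\|u\|_1\le5k/4$ and $\|u\|_2\ge3\sqrt k/4$, so $\theta(k,3)=0$. It remains to prove the two outer inequalities.

**The last inequality.** Put $\tau=\rho^{-1/2}$, $\Lambda=\log\rho$ and $s=\lceil k\rho\rceil$. Eventually $k\le s\le2n/L$. Thus $s=o(n)$ and $\binom ps\le e^{s(1+L)}\le e^{4n}$.

Let $\mathcal F$ be the event that every $n\times s$ submatrix of $X$ has operator norm at most $\Lambda\sqrt n$. By Lemma 1(iii), eventually
$$\mathbb P(\mathcal F^c)\le2e^{4n-(\Lambda-2)^2n/2}\le\rho^{-n}.$$

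Suppose that $\mathcal F$ holds and $\theta(k,3)\le\tau$. Choose a unit vector $u$ with $\|u\|_1\le4\sqrt k$ and $\|Xu\|_2\le\tau\sqrt n$. Split $u=u^0+u^1+\cdots$ into blocks of $s$ coordinates, in decreasing order of magnitude. Since $\|u^i\|_2\le\|u^{i-1}\|_1/\sqrt s$,
$$\sum_{i\ge1}\|u^i\|_2\le4\sqrt{k/s}\le4\tau.$$
Hence $\|u^0\|_2\ge1/2$ and $\|Xu^0\|_2\le5\Lambda\tau\sqrt n$.

Fix a $\tau$-net of the unit sphere on each support of size $s$. The net point $w$ approximating $u^0/\|u^0\|_2$ satisfies $\|Xw\|_2\le11\Lambda\tau\sqrt n$. By Lemma 1(i) and (iv),
$$\mathbb P\big(\theta(k,3)\le\tau\big)\le\rho^{-n}+e^{4n}(3/\tau)^s(11\sqrt e\,\Lambda\tau)^n=\tau^{(1-o(1))n}.$$

**The first inequality.** Let $S=\operatorname{supp}(v)$ and $\ell=\log(ep/n)$. We will show that
$$\mathbb P(\mathcal H_v)\ge(ck\ell/n)^{n/2}.\tag{8}$$
To see that this suffices, note that $L=\log(p/n)+\log\rho+\log L$ and $\log L\le L/2$. So $L\le2\ell+2\log\rho$, and
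$$\frac{k\ell}n=\frac{\ell}{\rho L}\ge\frac1{\rho(2+2\log\rho)}=\rho^{-1-o(1)}.$$
Let $C_0$ be a large absolute constant.

*Case $n<p\le C_0n$.* Fix $T\supseteq S$ with $|T|=n+1$. The kernel of $X_T$ is a uniformly random line. It therefore has the law of the span of a standard Gaussian vector $g\in\mathbb R^T$, which we extend by zeros to $\mathbb R^p$.

Put $t=\sqrt{n/k}$, and suppose that
$$|g_j-tv_j|\le t/8\quad(j\in S),\qquad|g_j|\le1/(8t)\quad(j\in T\setminus S).$$
Then $h=v-g/t$ has $\|h\|_\infty\le1/8$ and $\|h\|_1\le k/8+n/(8t^2)=k/4$. So $h\in\frac14K$, and $v-h$ lies on the line.

The displayed event has probability at least $(ce^{-t^2})^k(c/t)^n$. Since $kt^2=n$ and $\ell$ is bounded in this case, (8) follows.

*Case $p>C_0n$.* We show that the image of $K$ contains a large ball, as in the theory of random polytopes [22]. Put $t=\sqrt{\frac12\log(p/n)}$. With $\Phi$ the standard normal distribution function,
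$$1-\Phi(t)\ge\frac{c\,(n/p)^{1/4}}{1+t}.$$

Apply Lemma 2 and Markov's inequality to the $p-k\ge p/2$ columns outside $S$. With probability at least $1/2$, every half-space $\{x:\langle w,x\rangle\ge t\}$ with $\|w\|_2=1$ contains a fraction at least
$$1-\Phi(t)-C\sqrt{n/p}\ge2\sqrt{n/p}$$
of these columns. The last inequality holds for $C_0$ large. Each such half-space then contains at least $\sqrt{np}\ge k$ of them.

On this event, the convex set $\{Xh:h\in K,\ h_S=0\}$ has support function at least $kt$ in every unit direction. It thus contains the ball of radius $kt$, and $\mathcal H_v$ holds as soon as $\|Xv\|_2\le kt/4$.

The vector $Xv\sim\mathcal N(0,kI_n)$ is independent of $X_{S^c}$, and $t^2k/n\le1/\rho\le1$. Lemma 1(i) gives
$$\mathbb P(\mathcal H_v)\ge\frac12\Big(\frac{t\sqrt{k/n}}{12}\Big)^n,$$
which implies (8). ∎

### B.2 Proof of Proposition 2

Let $w=\gamma/\|\gamma\|_2$ and $\Pi=I_p-ww^T$. The rows of $M$ are independent centered Gaussian vectors with covariance
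$$I_p-v_{-j}v_{-j}^T=\Pi+v_j^2ww^T.$$
So $Mw\sim\mathcal N(0,v_j^2I_r)$ is independent of $M\Pi$, whose rows are $\mathcal N(0,\Pi)$.

Since $\xi=\|\gamma\|_2Mw$, the matrix $Q$ depends only on $(Mw,O)$. Its rows are orthonormal. Hence $X\Pi=QM\Pi$ has independent $\mathcal N(0,\Pi)$ rows and is independent of $(Mw,O)$. Moreover, $Xw=\|Mw\|_2\,Oe_1$ has a uniform direction, independent of its length.

A standard Gaussian matrix has the same decomposition into three independent parts: $X\Pi$, the direction of $Xw$, and $\zeta=\|Xw\|_2^2$. The two laws differ only in the last part. In the simulation $\zeta\sim v_j^2\chi_r^2$, whereas in model (1) $\zeta\sim\chi^2_n$. The density we seek is therefore the ratio of these two one-dimensional densities.

Put $\nu=v_j^2r$. By the choice of $r$ and because $m\le nk$,
$$n\ge\nu\ge\min\Big(\frac m{k+1},\,n-1\Big)\ge\frac m{2k}.$$
Let $\mathcal E=\{\nu/2\le\zeta\le2\nu\}$. Since $r\ge n$, Lemma 1(ii) shows that $\mathcal E$ has the required probability.

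The $\chi^2_r$ density is at most $1/2$ for $r\ge2$. So the simulated density of $\zeta$ is at most $1/(2v_j^2)\le k$.

On $\mathcal E$ we have $m/(4k)\le\zeta\le2n$. Using $\Gamma(n/2)\le(n/2)^{n/2}$, the $\chi_n^2$ density there satisfies
$$\frac{\zeta^{n/2-1}e^{-\zeta/2}}{2^{n/2}\Gamma(n/2)}\ge\frac1{2n}\Big(\frac m{4e^2nk}\Big)^{n/2}.$$
Since $4e^2<30$, the proposition follows. ∎

### B.3 Proof of Proposition 3

**First bound.** By Lemma 1(ii), $\mathbb P(J_0\ne\emptyset)\le pe^{-n/2}$. Suppose that $J_0=\emptyset$ but $J\ne\emptyset$. Then some $X_j$ is within $\sqrt n/8$ of $4k\operatorname{ac}(G)$, where $G$ consists of the other columns of norm at most $2\sqrt n$. For each $j$, condition on the other columns and apply Lemma 3 with $W=\{0\}$. This event has probability at most $pe^{-n/25}$.

**Second bound.** A single approximate linear relation can make about $k$ columns redundant, so the steps of the iteration are not independent. We extract a subsequence of steps that can be exposed one column at a time.

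Let $r=\lfloor n/8\rfloor$. By independence of the columns,
$$\mathbb P(|J_0|>r)\le(pe^{-n/2})^r\le e^{-cn^2}.$$

Suppose that $|J_0|\le r$ and $|J|>n/4$. Then at least $r$ indices were added. Let $j_1,\dots,j_r$ be the first $r$ of them, with witnesses $b^1,\dots,b^r$ in (6). Later indices lie outside the current set, so $\sum_{t>i}|b^i_{j_t}|\le4k$ for each $i$.

We claim that some $I\subseteq\{1,\dots,r\}$ satisfies
$$|I|\ge\frac r{256k},\qquad\sum_{t\in I,\ t>i}|b^i_{j_t}|\le\frac1{16}\quad\text{for all }i\in I.\tag{9}$$
Select each $i$ independently with probability $1/(128k)$. Given that $i$ is selected, the sum of $|b^i_{j_t}|$ over selected $t>i$ has mean at most $1/32$. It is therefore at most $1/16$ with probability at least $1/2$. Keep the selected indices that pass this test. They satisfy the second condition in (9), and their expected number is at least $r/(256k)$. This proves the claim.

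For $i\in I$, define
$$W_i=\operatorname{span}\big\{X_l:l\in J_0\cup\{j_1,\dots,j_{i-1}\}\big\},$$
$$G_i=\big\{X_l:\|X_l\|_2\le2\sqrt n,\ l\notin\{j_t:t\in I,\ t\ge i\}\big\}.$$
Set to zero the coordinates $j_t$ of $b^i$ with $t\in I$ and $t>i$. These columns lie outside $J_0$, so by (9) the vector $Xb^i$ moves by at most $2\sqrt n/16$. Together with (6), this gives
$$\operatorname{dist}\big(X_{j_i},\,W_i+4k\operatorname{ac}(G_i)\big)\le\sqrt n/4\qquad\text{for all }i\in I.\tag{10}$$

We now take a union bound. Fix deterministic values of $J_0$, of the distinct indices $j_1,\dots,j_r\notin J_0$, and of $I$, subject to the size constraints above. Regard (10) as an event for these fixed values.

First expose all columns other than $X_{j_i}$, $i\in I$. Then expose those columns in increasing order of $i$. Both $W_i$ and $G_i$ are determined before $X_{j_i}$ is exposed, and $\dim W_i\le2r\le n/4$. By Lemma 3, (10) has probability at most $e^{-n|I|/25}$.

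There are at most $(p+1)^rp^r2^r\le p^{4r}$ choices of the fixed values. For $C_1$ large, it follows that
$$\mathbb P\big(|J_0|\le r,\ |J|>n/4\big)\le\exp\Big(4r\log p-\frac{rn}{6400k}\Big)\le e^{-cn^2/k}.$$
Adding the bound for $|J_0|>r$ and decreasing $c$ proves the second claim.

**Third bound.** Let $0<t\le1/2$ and $|T|=\lfloor n/4\rfloor$. If $\sigma_{\min}(X_T)\le t$, then some column of $X_T$ is within $t\sqrt{|T|}$ of the span of the others. Its squared distance from that span is $\chi^2_d$, with $d=n-|T|+1\ge3n/4$.

By Lemma 1(i), this has probability at most $(\sqrt e\,t)^d\le(2t)^{n/2}$. There are at most $p^{n/2}$ choices of $T$ and the column. Hence $\mathbb P(s_*\le t)\le(2pt)^{n/2}$. For $n\ge10$, integrating this tail gives $\mathbb E\,s_*^{-4}\le5(2p)^4$. ∎
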